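# The SPDE approach without an angle condition: a sharp spectral bound on the disc, and the limits of periodic quasi-uniform meshes

Claude

*Autonomous unpublished manuscript*

**Summary.** The stochastic partial differential equation (SPDE) approach assigns a Gaussian Markov random field (GMRF) to every triangulation, but its convergence theory requires the triangles to be reasonably shaped. We study what the construction does in the plane when this requirement is dropped.

For every triangulation of a polygon whose boundary vertices lie on a circle, the $j$th Karhunen–Loève eigenvalue of the model of order $\alpha$ is at least a constant times $j^{-4\alpha}$, for all $j$ resolved by the boundary edges. Nothing is assumed about the interior of the mesh, and an example shows that the exponent cannot be improved.

We then find all limits on periodic triangulations of $\mathbb R^2$ whose periods, edge lengths and lumped masses share one length scale. These limits are the zero field and the fields with spectrum $(2\pi)^{-2}\{\kappa^2+\|k\|^2+(k^{\mathsf T}Ak)^2\}^{-\alpha}$, with $A$ positive semidefinite. In particular, the mesh alone can turn a Matérn model of order $\alpha$ into one of order $2\alpha$, and no other change of order is possible within this class.

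**Keywords:** Degenerate triangulations, Finite elements, Gaussian Markov random fields, Karhunen–Loève expansion, Matérn covariance.

## 1. Introduction

Lindgren, Rue and Lindström (2011), henceforth LRL, represent a Matérn field by a piecewise linear function whose values at the vertices of a triangulation form a GMRF. The precision matrix is available for any triangulation. Convergence to the intended field is proved when the finite element spaces become dense in $H^1$, which holds if the triangles shrink while their angles stay bounded below. Later work gives rates and fractional orders (Bolin and Kirchner, 2020; Cox and Kirchner, 2020) and accounts for mass lumping (Almeida-Sousa et al., 2026), again for spaces with good approximation properties.

Some condition on the mesh is needed. Babuška and Aziz (1976) constructed triangulations on which the finite element method fails to converge, and Oswald (2015) found the exact order of the error in their example. Convergence holds when the circumradii tend to zero (Kobayashi and Tsuchiya, 2015). Kučera (2016) gave weaker sufficient conditions and a necessary one, and Quiriny et al. (2026) study degenerate tetrahedra and a method for tolerating them. This literature concerns whether, and how fast, the right solution is reached.

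A bad triangulation still defines a valid statistical model, which raises two further questions.

(a) How much of the field can be lost on the worst triangulation?

(b) Which other fields can appear in the limit?

We answer (a) on the disc, for arbitrary triangulations and up to a constant factor. We answer (b) for periodic meshes that are quasi-uniform in everything except their angles. We know of no earlier answer to either question.

Several ingredients come from elsewhere. The use of saddle-shaped piecewise linear functions on arbitrary triangulations is inspired by Tutte (1963) and Floater (2003). Lemma 1 is a piecewise linear version of the classical double integration by parts of a Hessian determinant. The Markov chain of App. C resembles the T-graph walk of Kenyon and Sheffield (2004), and we analyse it with Bloch waves, as in Conca and Vanninathan (1997). Fourth order limits of stiff networks are known in mechanics (Alibert et al., 2003). There the stiffnesses can be chosen freely, whereas here the geometry determines them.

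Sec. 2 states the two main results, Sec. 3 extends the first, and Sec. 4 illustrates the second. After the discussion in Sec. 5, four appendices contain the meshes (A), an extension inequality (B), the limit theory for periodic meshes (C) and the remaining proofs (D).

## 2. Preliminaries and main results

### 2.1. The GMRF representation

Fix $\kappa>0$ and an integer $\alpha\ge1$. Triangulations are conforming, their triangles have positive area, and $h$ is the largest edge length. With $\psi_v$ the piecewise linear basis function at the vertex $v$, let $\widetilde C$ be diagonal and put
$$
\widetilde C_{vv}=\langle\psi_v,1\rangle,\qquad G_{vv'}=\langle\nabla\psi_v,\nabla\psi_{v'}\rangle,\qquad K=\kappa^2\widetilde C+G .
$$
The Markov model of LRL (their Main Result 2 and App. C.5) is the centred piecewise linear Gaussian field whose vertex values have precision
$$
Q=\widetilde C(\widetilde C^{-1}K)^\alpha. \tag{1}
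$$
As in LRL, fields $x_n$ *converge weakly* if $\mathsf{Cov}(\langle f,x_n\rangle,\langle g,x_n\rangle)$ converges for all $f,g\in L^2$.

For piecewise linear $u$, let $\|u\|$ be the $L^2$ norm and $\|u\|_\sim^2=\sum_v\widetilde C_{vv}|u(v)|^2$. A triangle $T$ with vertex values $u_1,u_2,u_3$ contributes $(|T|/12)\sum_{i<j}|u_i-u_j|^2$ to $\|u\|_\sim^2-\|u\|^2$. Hence, whatever the angles,
$$
\|u\|^2\le\|u\|_\sim^2\le\min\{4\|u\|^2,\ \|u\|^2+h^2\|\nabla u\|^2\}. \tag{2}
$$

On a bounded domain, let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\widetilde C^{-1}K$. Let $\beta_1\ge\beta_2\ge\cdots$ be the Karhunen–Loève eigenvalues of the field. They are the max–min values of $\|u\|^2/w^{\mathsf T}Qw$, where $w$ holds the vertex values of $u$. Thus (2) gives
$$
\max(1/4,\ 1-h^2\lambda_j)\,\lambda_j^{-\alpha}\le\beta_j\le\lambda_j^{-\alpha}. \tag{3}
$$

### 2.2. Main result 1

A *triangulation of the disc* is a triangulation of a convex polygon with all boundary vertices on the unit circle. Let $\eta$ be the longest arc between consecutive boundary vertices. Fields are extended by zero outside the polygon.

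**MAIN RESULT 1.**

*(i) For every triangulation of the disc and every integer $1\le j\le1/\eta$,*
$$
\lambda_{2j+1}\le\kappa^2+(6j^2+1)^2,\qquad \beta_{2j+1}\ge\tfrac14\{\kappa^2+(6j^2+1)^2\}^{-\alpha}.
$$

*(ii) Along every sequence of such triangulations with $h\to0$, and for each $j\ge1$,*
$$
\liminf\beta_{2j+1}\ge\{\kappa^2+(2j^2+1)^2\}^{-\alpha}.
$$
*The eigenvalues of every weak limit obey the same bound.*

*(iii) There is such a sequence with $h\to0$ along which, for each $j\ge1$,*
$$
\lim\beta_{2j}=\lim\beta_{2j+1}=\{\kappa^2+(j^2+1)^2\}^{-\alpha}.
$$

The intended field has $\beta_j\asymp j^{-\alpha}$, by Weyl's law. The worst triangulation therefore multiplies the decay exponent by exactly four. In particular, no limit on the disc has finite rank. The bounds in (i) do not depend on the number, positions or connections of the interior vertices.

### 2.3. Main result 2

Now consider triangulations $\mathcal T_n$ of $\mathbb R^2$ with scales $\varepsilon=\varepsilon_n\to0$. We impose the following condition, with $b$ independent of $n$.

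**(P)** The mesh is invariant under two independent translations of length at most $b\varepsilon$. All edge lengths lie in $[\varepsilon/b,b\varepsilon]$, and $\widetilde C_{vv}\ge\varepsilon^2/b$ for all $v$.

Angles may approach $0$ and $\pi$ at any rate. For each $n$, (1) is a bounded operator with bounded inverse, and it defines a field $x_n$.

**MAIN RESULT 2.** *Every sequence satisfying (P) has a subsequence along which $x_n$ converges weakly, either to zero or to a stationary generalised field with spectral density*
$$
(2\pi)^{-2}\{\kappa^2+\|k\|^2+(k^{\mathsf T}Ak)^2\}^{-\alpha}, \tag{4}
$$
*where $A$ is symmetric and positive semidefinite. Conversely, zero and every spectrum (4) are limits of sequences satisfying (P).*

Three consequences are worth recording.

(a) The intended limit is $A=0$. The extra term is always the square of a single quadratic form, so $k_1^4+k_2^4$, for example, cannot occur.

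(b) Suppose (4) is proportional to a Matérn spectrum $(\kappa_1^2+\|k\|^2)^{-\alpha_1}$. Isotropy forces $A=aI$. Comparing degrees and coefficients leaves two cases: $a=0$ with $(\kappa_1,\alpha_1)=(\kappa,\alpha)$, and $a=1/(2\kappa)$ with $(\kappa_1,\alpha_1)=(\sqrt2\kappa,2\alpha)$.

(c) The zero limit shows that on the whole plane, unlike on the disc, the entire field can be lost.

## 3. Extensions

### 3.1. Other convex domains

The exponent in Main Result 1 holds on uniformly convex domains too.

**PROPOSITION 1.** *Let $\varphi\in C^2(\mathbb R^2)$ have Hessian $D^2\varphi\le-I$. Consider a triangulated convex polygon that contains the disc of radius $r$ about the origin and has all its boundary vertices on $\{\varphi=0\}$. If the boundary edges have length at most $h$, then $\lambda_j\le\kappa^2+cj^4$ for $1\le j\le r/h$, where $c$ depends only on $\varphi$ and $r$.*

### 3.2. The intrinsic model

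For $\alpha=1$ and $\kappa=0$, the marginal precision form of the boundary values is the least energy $\|\nabla u\|^2$ of a piecewise linear extension. On the disc, inequality (8) below bounds it by
$$
\sum_e \frac{(\text{increment of }u\text{ along }e)^2}{|e|},
$$
summed over the boundary edges. So, for any interior mesh, every contrast of the boundary values has at least the variance that it has under the first order random walk model around the boundary.

## 4. Example: a mesh that doubles the order

Take the hinged squares of App. A.2, scaled by $\varepsilon$. The squares are separated by thin rhombi with short diagonal $2\delta\varepsilon$, and each rhombus is cut along its long diagonal. For $\delta=\varepsilon^2/(8c)$, App. D.5 shows that the limit is (4) with $(k^{\mathsf T}Ak)^2=c\|k\|^4$.

If $\delta=\kappa^2\varepsilon^2/2$, then $c=1/(4\kappa^2)$ and
$$
\kappa^2+\|k\|^2+c\|k\|^4=\frac{(2\kappa^2+\|k\|^2)^2}{4\kappa^2}.
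$$
The unmodified construction for $(\kappa^2-\Delta)^{\alpha/2}x=\mathcal W$ thus converges to the stationary solution of
$$
(2\kappa^2-\Delta)^{\alpha}x=(2\kappa)^\alpha\,\mathcal W .
$$
For $\alpha=1$, the intended field has infinite pointwise variance, but the limit is a continuous Matérn field with $\nu=1$. This happens although right isosceles triangles cover all but a fraction $O(\varepsilon^2)$ of the plane.

Thinner rhombi give the oscillating fields of LRL (their Sec. 3.3). For $\alpha=1$ and $c>1/(4\kappa^2)$, the limiting spectrum is proportional to
$$
\{\kappa_1^4+2\cos(\pi\theta)\kappa_1^2\|k\|^2+\|k\|^4\}^{-1},\qquad \kappa_1^4=\frac{\kappa^2}{c},\quad \cos(\pi\theta)=\frac1{2\kappa\sqrt c}.
$$
Every oscillation parameter $0<\theta<1/2$ arises in this way.

## 5. Discussion

These results do not contradict the convergence theorem of LRL, and a mesh generator that enforces a minimal angle will not produce our examples. They show what that condition protects against. Without it, refinement can converge to a plausible model with the wrong smoothness and range. On the disc, however, the loss has a limit that no triangulation can exceed.

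Two questions remain open. The leading constants in parts (ii) and (iii) of Main Result 1 differ by a factor $4^\alpha$. Also, Main Result 2 uses the bounded number of vertices per period implied by (P). We have not classified the limits of non-periodic meshes, or of meshes with increasingly complicated periods.

## A. Explicit meshes

### A.1. Nested polygons

For $N\ge5$, put $\rho=\cos(\pi/N)$ and $L=N^3$. For small $\delta>0$, take the origin and the vertices
$$
z_{l,m}=\{\rho(1-\delta)\}^l e^{i(2m+l)\pi/N},\qquad 0\le l\le L,\quad m\in\mathbb Z/N\mathbb Z .
$$
Between rings $l$ and $l+1$, use the *caps* $(z_{l,m},z_{l,m+1},z_{l+1,m})$ and the *ears* $(z_{l+1,m-1},z_{l,m},z_{l+1,m})$. Join ring $L$ to the origin by a fan. As $\delta\to0$, the caps collapse and each ring becomes the polygon of midpoints of the previous one. This is a polar relative of the Babuška–Aziz mesh.

### A.2. Hinged squares and zigzags

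Let $e_1,e_2$ be the coordinate vectors. Replace each $z\in\mathbb Z^2$ by the two points $z\pm\delta e_2$ if $z_1+z_2$ is even, and by $z\pm\delta e_1$ if it is odd. Each unit square has four of these points on its boundary, and they span a slightly rotated square. For $[0,1]^2$ they are
$$
(0,\delta),\quad(1-\delta,0),\quad(1,1-\delta),\quad(\delta,1).
$$
The gaps are rhombi centred on $\mathbb Z^2$, with diagonals $2\delta$ and $2(1-\delta)$. This is the rotating squares pattern of Grima and Evans (2000). Cut each rhombus along its long diagonal and each square along a diagonal, with periods $(1,1)$ and $(1,-1)$.

The *zigzag mesh* has vertices $(i,j+\delta)$ and $(i+\frac12,j-\delta)$, for $i,j\in\mathbb Z$. Each vertex is joined to its two neighbours in its own horizontal row, and to the two nearest vertices in each adjacent row.

## B. An extension inequality

Let $u$ be real and piecewise linear on a triangulated polygon $\Omega$. For an interior vertex $v$, let $f_v(\theta)$ be the one-sided derivative of $u$ at $v$ in the direction $\omega(\theta)=(\cos\theta,\sin\theta)$. This function is continuous and piecewise smooth. Let $J$ be the anticlockwise quarter turn, $n$ the outward normal and $t=Jn$.

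**LEMMA 1.** *If $\varphi\in C^2(\mathbb R^2)$ vanishes at the boundary vertices, then*
$$
-\int_\Omega (J\nabla u)^{\mathsf T}D^2\varphi\,(J\nabla u)
=-\int_{\partial\Omega}\partial_n\varphi\,(\partial_tu)^2
+\sum_{v\ \mathrm{interior}}\varphi(v)\int_0^{2\pi}(f_v^2-f_v'^2)\,d\theta. \tag{5}
$$

*Proof.* On a triangle, $g=\nabla u$ is constant. Apply the divergence theorem there to $Y=-(Jg\cdot\nabla\varphi)Jg$. With $g_t=g\cdot t$ and $g_n=g\cdot n$ on each side,
$$
\nabla\cdot Y=-(Jg)^{\mathsf T}D^2\varphi\,(Jg),\qquad Y\cdot n=-g_t^2\,\partial_n\varphi+g_tg_n\,\partial_t\varphi .
$$
When we sum over the triangles, the first boundary term cancels on interior edges, because $g_t^2$ agrees on the two sides and $n$ changes sign.

The second term integrates to $g_tg_n$ times the increment of $\varphi$ along the side. Suppose that the triangle occupies the directions $\theta_1<\theta<\theta_2$ at its vertex $v$, and put $f=g\cdot\omega$, so that $f'=g\cdot J\omega$. The side leaving $v$ has $t=\omega(\theta_1)$ and $n=-J\omega(\theta_1)$. The side arriving at $v$ has $t=-\omega(\theta_2)$ and $n=J\omega(\theta_2)$. Since $f''=-f$, the coefficient of $\varphi(v)$ is
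$$
(ff')(\theta_1)-(ff')(\theta_2)=\int_{\theta_1}^{\theta_2}(f^2-f'^2)\,d\theta .
$$
Summing over the triangles at $v$ gives (5). □

**LEMMA 2.** *Suppose also that $D^2\varphi\le-I$ and that $\varphi\ge0$ on $\Omega$. Then there is a linear map from boundary vertex values to piecewise linear extensions $u$ such that*
$$
\|\nabla u\|^2\le-\int_{\partial\Omega}\partial_n\varphi\,(\partial_tu)^2. \tag{6}
$$

*Proof.* Require the horizontal derivative to have no jump across any interior vertex:
$$
f_v(0)+f_v(\pi)=0. \tag{7}
$$
For periodic $f$, integration by parts shows that $\int_0^{2\pi}(f^2-f'^2)$ is unchanged when a multiple of $\cos\theta$ is subtracted from $f$. Under (7), the function $f_v-f_v(0)\cos\theta$ vanishes at $0$, $\pi$ and $2\pi$. Wirtinger's inequality on the two half circles gives $\int_0^{2\pi}(f_v^2-f_v'^2)\le0$. By (5), every solution of (7) therefore satisfies (6).

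The equations (7) form a square linear system for the interior values. With zero boundary values, (6) forces $u=0$. Hence the system is uniquely solvable for all boundary values. □

## C. Limits of periodic meshes

### C.1. Bloch waves

Assume (P). Put $e_k(z)=\exp(ik\cdot z)$ for $k\in\mathbb R^2$. Let $V_k$ be the space of complex piecewise linear $u$ for which $u\overline{e_k}$ has the two periods of the mesh. For such functions, all norms and inner products are taken per unit area. Define
$$
E_n(k)=\min_{0\ne u\in V_k}\|\nabla u\|^2/\|u\|_\sim^2 .
$$

**LEMMA 3.** *If $E_n(k)\to E(k)\in[0,\infty]$ for almost every $k$, then $x_n$ converges weakly to the field with spectral density $(2\pi)^{-2}\{\kappa^2+E(k)\}^{-\alpha}$.*

### C.2. The chain on tied vertices

Divide all lengths by $\varepsilon$. The period cell then has area $m_n\in[1/b,b^2]$ and contains at most $b^3$ vertices, and each edge meets a bounded number of cells. There are thus finitely many combinatorial types. Along a subsequence, the type is fixed, the vertices converge, and the periods converge to independent vectors.

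Call a triangle *flat* if its area tends to zero. Edge lengths are bounded below, so a flat triangle tends to three distinct collinear points. The middle vertex is its *apex*, and the angle there tends to $\pi$.

By the bound on $\widetilde C_{vv}$, every vertex belongs to a triangle that is not flat. Consequently no vertex is the apex of two flat triangles, for all its other angles would then tend to zero.

Call the apices *tied*. For a tied vertex $v$, let $\ell_v$ and $H_v$ be the base length and height of its flat triangle. Write the foot of the altitude as $\sum_{v'}p_n(v,v')v'$, a convex combination of the two ends of the base. The weights have positive limits $p(v,v')$. Moreover
$$
\Big\|\sum_{v'}p_n(v,v')(v'-v)\Big\|=H_v\to0,
$$
so the limiting steps have mean zero.

These weights define Markov chains $P_n\to P$ on the vertices modulo the periods, with untied vertices absorbing. All of them have the same transition graph. Let $R$ range over the closed communicating classes of tied vertices, with stationary laws $\pi_n\to\pi$. Put
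$$
M_R=\frac12\sum_{v\in R}\pi(v)\sum_{v'}p(v,v')(v'-v)(v'-v)^{\mathsf T},\qquad
S_{n,R}=\sum_{v\in R}\frac{2H_v\pi_n(v)^2}{\ell_v},
$$
where $M_R$ uses the limiting positions. It is non-zero and positive semidefinite.

Let $\zeta_n^R(v)=2H_v\pi_n(v)/(\ell_vS_{n,R})$ on $R$, and $0$ elsewhere. This vector is bounded, since it is non-negative and $\sum_R\pi_n\zeta_n^R=1$. Along a further subsequence, each $\zeta_n^R$ converges and
$$
\varepsilon^2/(m_nS_{n,R})\to c_R\in[0,\infty].
$$

**LEMMA 4.** *Along this subsequence, for almost every $k$,*
$$
E_n(k)\to\|k\|^2+\sum_Rc_R(k^{\mathsf T}M_Rk)^2 .
$$

**LEMMA 5.** *The matrices $M_R$ are positive multiples of one another.*

## D. Proofs

### D.1. The bound for arbitrary triangulations

**Proof (Main Result 1, parts (i) and (ii)).** Take $\varphi(z)=(1-\|z\|^2)/2$. A boundary edge $e$ with arc $\theta_e\le\eta\le1$ has length $2\sin(\theta_e/2)$. On it, $-\partial_n\varphi=z\cdot n=\cos(\theta_e/2)$. Writing $\Delta_eu$ for the increment along $e$, Lemma 2 gives
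$$
\|\nabla u\|^2\le\sum_e\frac{(\Delta_eu)^2}{2\tan(\theta_e/2)}\le\sum_e\frac{(\Delta_eu)^2}{\theta_e}. \tag{8}
$$

Let $F$ be a real trigonometric polynomial of degree at most $j$, and let $u$ be the extension of its values at the boundary vertices. Let $IF$ interpolate those values linearly in the angle. By (8) and the Cauchy–Schwarz inequality,
$$
\|\nabla u\|^2\le\int_0^{2\pi}F'^2\le j^2\int_0^{2\pi}F^2 .
$$
On each arc, $F-IF$ vanishes at the ends and $(IF)'$ is the mean of $F'$. Wirtinger's inequality gives, in $L^2(0,2\pi)$,
$$
\|F-IF\|\le(\eta/\pi)\|F'\|\le(j\eta/\pi)\|F\| .
$$
In particular $F\mapsto u$ is injective, so its range has dimension $2j+1$. Further,
$$
\int_{\partial\Omega}(z\cdot n)u^2=\sum_e\frac{\sin\theta_e}{\theta_e}\int_{\text{arc of }e}(IF)^2
\ge\frac{\sin\eta}{\eta}\Big(1-\frac{j\eta}\pi\Big)^2\int_0^{2\pi}F^2 .
$$
By the divergence theorem, the left side is at most $2\|u\|^2+2\|u\|\,\|\nabla u\|$. The ratio $y=\|\nabla u\|/\|u\|$ therefore satisfies
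$$
y^2\le2\mu(1+y),\qquad \mu=j^2\frac{\eta}{\sin\eta}\Big(1-\frac{j\eta}\pi\Big)^{-2}.
$$
Hence $y\le2\mu+1$. Since $\|u\|_\sim\ge\|u\|$, the min–max principle gives
$$
\lambda_{2j+1}\le\kappa^2+(2\mu+1)^2 .
$$
If $j\eta\le1$, then $\mu\le3j^2$. If $h\to0$, then $\mu\to j^2$. Together with (3), this proves both bounds.

It remains to treat weak limits. Let $u_i$ be the eigenfunctions, orthonormal for $\|\cdot\|_\sim$. The covariance operator is $\Sigma_nf=\sum_i\lambda_i^{-\alpha}\langle f,u_i\rangle u_i$, and (2) gives $\sum_i\langle f,u_i\rangle^2\le\|f\|^2$. Thus $\Sigma_n$ is uniformly bounded from $L^2$ to $H^1(\Omega_n)$.

Bounded sequences in $H^1(\Omega_n)$ are precompact in $L^2$ of the disc. This follows from Rellich's theorem on smaller discs and the uniform $L^4$ Sobolev inequality on these convex polygons.

Suppose that $\Sigma_n\to\Sigma$ weakly. By precompactness, $\Sigma$ is compact and $\Sigma_ng\to\Sigma g$ for every $g$. If $f_n\rightharpoonup f$, self-adjointness gives $\Sigma_nf_n\rightharpoonup\Sigma f$, and precompactness makes this convergence strong. Hence $\Sigma_n\to\Sigma$ in norm, and the eigenvalues converge. □

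**Proof (Proposition 1).** Repeat the argument with trigonometric polynomials of degree at most $j$ in arc length. The perimeter is at least $2\pi r$, so their frequencies are at most $j/r\le1/h$. The interpolation estimate gives
$$
\int_{\partial\Omega}(\partial_tu)^2\le3(j/r)^2\int_{\partial\Omega}u^2 .
$$
The set $\{\varphi\ge0\}$ is compact and contains $\Omega$. Let $B$ bound both $\|z\|$ and $\|\nabla\varphi\|$ on it. Since $z\cdot n\ge r$, Lemma 2 and the divergence theorem give $y^2\le6Bj^2r^{-3}(1+By)$. Thus $y=O(j^2)$. □

### D.2. The extremal example

**Proof (Main Result 1, part (iii)).** Use the mesh of App. A.1. First fix $N$ and let $\delta\to0$. The matrix $\widetilde C$ has a positive definite limit. The energies of the ears and the fan converge, and the tangential energies of the caps vanish. The normal energy of a cap is
$$
\big|u(z_{l+1,m})-\tfrac12u(z_{l,m})-\tfrac12u(z_{l,m+1})\big|^2
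$$
times a weight tending to infinity.

Let $W$ be the space on which all these expressions vanish. It has dimension $N+1$. The lowest $N+1$ eigenvalues converge to those of the limiting forms on $W$. Indeed, $W$ is a trial space in the min–max principle, and normalised vectors of bounded energy have all their limit points in $W$.

Decompose $W$ under rotation by $2\pi/N$. The invariant part is spanned by the constant and the basis function at the origin. Its eigenvalues are $\kappa^2$ and a number at least $3\rho^{-2L}$. Note that $\rho^{2L}\le e^{-\pi^2N}$.

The other parts are one-dimensional. For $-N/2<j\le N/2$ with $j\ne0$, they are spanned by
$$
u_j(z_{l,m})=c_j^{\,l}e^{ij(2m+l)\pi/N},\qquad u_j(0)=0,\qquad c_j=\cos(\pi j/N)\in[0,\rho].
$$
Put $s=\sin(\pi/N)$ and $\sigma=|\sin(\pi j/N)|/s$, so that $1\le\sigma\le N$.

An ear at level $l$ has base $2\rho^{l+1}s$ and height $\rho^ls^2$. On it, the normal and tangential slopes of $u_j$ have moduli $(c_j/\rho)^l\sigma^2$ and $(c_j/\rho)^{l+1}\sigma$. Its contributions to $\|\nabla u_j\|^2$ and $\|u_j\|_\sim^2$ are therefore
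$$
\rho s^3c_j^{2l}\Big(\sigma^4+\frac{c_j^2\sigma^2}{\rho^2}\Big)
\qquad\text{and}\qquad
\frac{\rho s^3}{3}(\rho c_j)^{2l}(1+2c_j^2).
$$
Sum over $l$, using $1-c_j^2=s^2\sigma^2$ and $1-\rho^2c_j^2=s^2(\sigma^2+c_j^2)$. The fan and the omitted tails change either total by a relative amount $O(N^4\rho^{2L})$. Uniformly in $j$,
$$
\frac{\|\nabla u_j\|^2}{\|u_j\|_\sim^2}=\{1+o(1)\}\,\frac{3(\sigma^2+c_j^2/\rho^2)(\sigma^2+c_j^2)}{1+2c_j^2}\qquad(N\to\infty).
$$
For fixed $j$, this tends to $(j^2+1)^2$. For all $j$, the fraction is at least $\sigma^4\ge(2|j|/\pi)^4$, so modes with large $|j|$ do not enter the bottom of the spectrum.

Choose $\delta_N\le1/N$ so small that the lowest $N+1$ eigenvalues are within $1/N$ of their limits. Then $h\to0$, and both $\lambda_{2j}$ and $\lambda_{2j+1}$ tend to $\kappa^2+(j^2+1)^2$. Now apply (3). □

### D.3. Reduction to the lowest Bloch eigenvalue

**Proof (Lemma 3).** Put $(\Pi f)_v=\langle f,\psi_v\rangle/\widetilde C_{vv}$, so that $\|\Pi f\|_\sim\le\|f\|$. Then
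$$
\mathsf{Var}\langle f,x_n\rangle=\langle\Pi f,(\widetilde C^{-1}K)^{-\alpha}\Pi f\rangle_\sim\le\kappa^{-2\alpha}\|f\|^2 .
$$
It is therefore enough to treat $f$ whose transform $\hat f(k)=\int f\overline{e_k}$ is smooth with compact support. For large $n$, no two points of the support differ by a non-zero reciprocal lattice vector. Parseval's identity for the period lattice gives
$$
\mathsf{Var}\langle f,x_n\rangle=(2\pi)^{-2}\int|\hat f(k)|^2s_n(k)\,dk,\qquad
s_n(k)=\sum_i\lambda_i(k)^{-\alpha}|\langle u_i,e_k\rangle|^2 .
$$
Here $\lambda_i(k)$ and $u_i$ are the eigenpairs on $V_k$, with $\|u_i\|_\sim=1$. We have $\sum_i|\langle u_i,e_k\rangle|^2\le1$ and $\lambda_1(k)=\kappa^2+E_n(k)$.

Poincaré's inequality for the periodic function $u\overline{e_k}$ gives
$$
\|u-\langle u,e_k\rangle e_k\|=O(\varepsilon)\,(\|\nabla u\|+\|k\|\,\|u\|). \tag{9}
$$
Every two-dimensional subspace of $V_k$ contains a non-zero $u$ orthogonal to $e_k$. So (9) and (2) imply $\lambda_2(k)\to\infty$. They also imply $|\langle u_1,e_k\rangle|\to1$ along any subsequence on which $\lambda_1(k)$ is bounded. Hence $s_n(k)-\lambda_1(k)^{-\alpha}\to0$. Dominated convergence and polarisation finish the proof. □

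### D.4. The limiting energy

**Proof (Lemma 4).** Fix $k$ with $k^{\mathsf T}M_Rk>0$ for every $R$. This excludes only a null set. Write the vertex values of $u\in V_k$ as
$$
u(\varepsilon v)=e^{i\varepsilon k\cdot v}\{1+\varepsilon w(v)\},
$$
with $w$ periodic. For tied $v$, define
$$
\begin{aligned}
(P_n^kw)(v)&=\sum_{v'}p_n(v,v')e^{i\varepsilon k\cdot(v'-v)}w(v'),\\
q_n(v)&=\varepsilon^{-2}\sum_{v'}p_n(v,v')\{1+i\varepsilon k\cdot(v'-v)-e^{i\varepsilon k\cdot(v'-v)}\},\\
d(v)&=w(v)-(P_n^kw)(v)+\varepsilon q_n(v).
\end{aligned}
$$
The vectors $q_n$ converge, and $\sum_R\pi_nq_n\to k^{\mathsf T}M_Rk$.

The value of $u$ at an apex, minus its value at the foot of the altitude, is exactly
$$
\varepsilon e^{i\varepsilon k\cdot v}\Big\{d(v)-ik\cdot\sum_{v'}p_n(v,v')(v'-v)\Big\}.
$$
The second term in braces is $O(H_v)$. If $w$ is bounded, the slope of $u$ along the base is also bounded. Since $H_v\to0$, it follows that for bounded $w$ the norm of $\nabla u$ over the flat triangles is
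$$
\Phi_n^{1/2}+o(1),\qquad \Phi_n=\frac1{m_n}\sum_{v\ \mathrm{tied}}\frac{\ell_v|d(v)|^2}{2H_v}. \tag{10}
$$

*Lower bound.* Consider a subsequence on which $E_n(k)$ has a finite limit. By (9) and (2), we may normalise the minimisers by $\langle u,e_k\rangle=1$, and then $\|u-e_k\|=O(\varepsilon)$ and $\|u\|_\sim\to1$. Each vertex belongs to a triangle that is not flat, so $w$ is bounded. Pass to a subsequence on which $w\to w_*$.

By (10), $d\to0$. Thus $w_*=Pw_*$, and $w_*$ is constant on each $R$. Stationarity of $\pi_n$ gives
$$
\frac1\varepsilon\sum_R\pi_nd
=\sum_R\pi_nq_n-i\sum_{v\in R}\pi_n(v)\sum_{v'}p_n(v,v')\,k\cdot(v'-v)\,w(v')+O(\varepsilon).
$$
The middle term tends to zero, because $w_*$ is constant on $R$ and the limiting steps have mean zero. By the Cauchy–Schwarz inequality on each class,
$$
\liminf\Phi_n\ge\liminf\sum_R\frac{|\sum_{v\in R}\pi_n(v)d(v)|^2}{m_nS_{n,R}}=\sum_Rc_R(k^{\mathsf T}M_Rk)^2 .
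$$
Integration by parts gives $\langle\nabla u,e_k\rangle=ik$. The flat triangles cover a vanishing fraction of the area and contribute $o(1)$ to this mean. The energy of the other triangles is therefore at least $\|k\|^2-o(1)$. This proves the lower bound, and it proves the lemma when some $c_R$ is infinite.

*Upper bound.* Suppose that all $c_R$ are finite. Choose one vertex in each class $R$. We seek a periodic $\chi$, vanishing at these vertices and at all untied vertices, and numbers $\gamma_R$, such that at every tied vertex
$$
(I-P_n^k)\chi+q_n=\sum_R\gamma_R\zeta_n^R. \tag{11}
$$
This is a square linear system with convergent coefficients.

Its limiting matrix is invertible. For the homogeneous limiting system, summing against $\pi$ on $R$ gives $\gamma_R=0$. Then $\chi=P\chi$, so $\chi$ is constant, and hence zero, on each $R$. From every vertex the chain eventually reaches some $R$ or an untied vertex, so $\chi=0$ everywhere.

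Thus (11) has bounded solutions for large $n$. Summing it against $\pi_n$ shows that $\gamma_R\to k^{\mathsf T}M_Rk$. Take $w=\varepsilon\chi$, so that $d=\varepsilon\sum_R\gamma_R\zeta_n^R$ and
$$
\Phi_n=\sum_R\frac{\varepsilon^2|\gamma_R|^2}{m_nS_{n,R}}\to\sum_Rc_R(k^{\mathsf T}M_Rk)^2 .
$$
Since $w\to0$, the energy of the triangles that are not flat tends to $\|k\|^2$, and $\|u\|_\sim\to1$. Together with (10), this gives the upper bound. □

**Proof (Lemma 5).** Suppose that there are at least two classes. Lift the transition graph of $R$ to the plane, ignoring directions. Let $Z_R$ be a connected component, and let $\Gamma_R$ be the group of periods that preserve it. The vertices of $Z_R$ modulo $\Gamma_R$ are in bijection with $R$.

Let $\xi$ be a linear functional vanishing on the limiting translations in $\Gamma_R$. Applied to the limiting vertex positions, it defines a function on $R$. This function is harmonic for $P$, since the steps have mean zero, and so it is constant. Hence $\xi$ vanishes on every step of $R$. The steps are non-zero, so $\Gamma_R\ne\{0\}$, and all steps lie in the span of $\Gamma_R$.

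For distinct $R$ and $R'$, the graphs $Z_R$ and $Z_{R'}$ are subgraphs of one triangulation with no common vertex, so they are disjoint in the plane. For each non-zero element of $\Gamma_R$, the graph $Z_R$ contains a bi-infinite path invariant under it, and likewise for $R'$. Two such paths with independent periods must meet. Therefore all the groups $\Gamma_R$ span one common line. Every $M_R$ is then a positive multiple of the orthogonal projection onto that line. □

### D.5. The classification

**Proof (Main Result 2).** By Lemmas 4 and 5, along a subsequence $E_n(k)$ tends almost everywhere either to $\infty$ or to $\|k\|^2+(k^{\mathsf T}Ak)^2$. Here $A$ is a non-negative multiple of any $M_R$, or $A=0$ if there are no classes. Lemma 3 gives the first assertion.

For the converse, scale the meshes of App. A.2 by $\varepsilon$ and let $\delta\to0$. They satisfy (P).

The hinged squares have cell area $2$ and four vertices per cell. All are tied, with $H_v=\delta$, $\ell_v\to2$ and transition probabilities $1/2$. The chain is irreducible with uniform stationary law. Its limiting steps are $\pm e_1$ from two of the vertices and $\pm e_2$ from the other two. Hence
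$$
M_R=I/4,\qquad S_{n,R}\sim\delta/4,\qquad c_R(k^{\mathsf T}M_Rk)^2=\|k\|^4\lim\frac{\varepsilon^2}{8\delta}.
$$
This is the formula used in Sec. 4. The choice $\delta=\varepsilon$ gives $A=0$, and $\delta=\varepsilon^3$ gives the zero field.

Now apply a fixed invertible linear map $B$ to this mesh. Then $M_R=BB^{\mathsf T}/4$, and $S_{n,R}/\delta$ still has a finite positive limit. Taking $\delta$ to be a suitable multiple of $\varepsilon^2$ yields every positive definite $A$.

The zigzag mesh has a single class, with limiting steps $\pm e_1/2$ and heights $H_v=2\delta$. Rotating it and taking $\delta$ proportional to $\varepsilon^2$ yields every positive semidefinite $A$ of rank one. □
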